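# Error Exponents of Distributed Learning for Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the probability that play is away from the Nash equilibrium can decay. The costs depend on an unknown parameter from a finite set, and the agents observe them with independent noise and bounded likelihood ratios.

We first consider the tempered non-Bayesian rule of Huang, Lei and Hong in everywhere identifiable games with two parameters and contractive best responses. No square-summable, non-summable step-size sequence gives an error exponent above an explicit constant. This constant is determined at the equilibrium of the *false* parameter and is strictly below the Chernoff information there. Under an explicit condition on the least informative profiles, it is the exact supremum.

We then allow arbitrary rules and any finite number of parameters, each with a unique equilibrium. We determine exactly which positive exponents are achievable, and attain them by a distributed algorithm whose agents know the family of models. In an example with $M$ parameters, exponent $1/8$ is achievable, while every rule that avoids strictly dominated strategies has worst-case exponent at most $1/M$.

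## 1 Introduction

Firms in a market, drivers in a road network and robots sharing a task often play a game whose costs depend on a parameter that none of them knows. They infer it from noisy costs, and these costs depend on the strategies they choose. A mistaken belief therefore changes the data that should correct it.

For a finite parameter set, Wu, Amin and Ozdaglar [2] analyzed this coupling when a central platform maintains a Bayesian belief. Huang, Lei and Hong [1] removed the platform. Their agents raise likelihoods to a vanishing power $\alpha_t$, average log-beliefs over a network, and move toward best responses. The belief in a false parameter then decays almost surely like $\exp(-(Z+o(1))\sum_{\tau\le t}\alpha_\tau)$, where $Z$ is an average Kullback–Leibler divergence at the true equilibrium. Yang et al. [3] carried this rule over to distributed optimization.

Such almost sure rates have no upper limit, since raising beliefs to a power makes them as large as one likes [4]. To ask how far the results of [1] can be improved, we use the probability that the profile played at time $t$ is away from equilibrium.

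Error probabilities are well understood when signals do not depend on actions. For independent signals and doubly stochastic weights, log-linear averaging attains the centralized exponent; see [4, 5], and [6] for finer asymptotics. Large deviations of weighted i.i.d. sums are treated in [7]. When the observer chooses the experiment, the optimal fixed-length exponent for two hypotheses is given in [8, 9]. The paper [9] gives bounds for more hypotheses, and Berlekamp [10] solved a related feedback coding problem.

In those testing problems the decision is announced separately from the experiment. In a game, the profile is both the decision and the experiment. Related conflicts between acting correctly and producing information give polynomial lower bounds in matrix games [11] and bounds on learning from the actions of others [12].

In this paper, we obtain three results under the likelihood and uniqueness assumptions of Section 2.

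- For two everywhere distinguishable parameters and contractive best responses, we bound the exponent of the rule of [1] over all its admissible step sizes. The bound is sharp under an explicit condition (Theorem 1). It is a vanishing fraction of the optimal exponent when signals are weak (Corollary 1).
- For any finite number of parameters, we give a necessary and sufficient condition for a vector of positive exponents to be achievable (Theorems 2 and 3). Necessity covers centralized and randomized rules. Sufficiency uses Blackwell's projection method [13] and holds on every connected network.
- We construct games satisfying all assumptions of [1] in which best-response updates lose a factor of at least $M/8$ in the exponent, however the beliefs are formed (Theorem 4).

**Notations.** $\Delta$ is the probability simplex in $\mathbb R^M$, $\mathbf e_k$ is its $k$th vertex, and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise. Norms and distances are Euclidean unless stated otherwise.

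## 2 Problem Formulation

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex subset $\mathcal X_i$ of a Euclidean space, and $\mathcal X=\prod_i\mathcal X_i$. The unknown parameter lies in $\{\theta_1,\dots,\theta_M\}$. At the publicly observed profile $x$, agent $i$ receives a cost $y_i$ with mean $u_i(x,\theta)$ and density $f_i(y_i|x,\theta)$.

**Assumption 1.** Given the current profile and the parameter, the costs are independent of one another and of the past. Each $f_i(y_i|x,\theta)$ is continuous in $x$. There is a constant $L$ such that $f_i(y_i|x,\theta)\le e^Lf_i(y_i|x,\theta')$ for all $i,y_i,x,\theta,\theta'$.

Put $\Lambda=NL$ and $F_k(y|x)=\prod_if_i(y_i|x,\theta_k)$. For fixed $x$ these densities are positive on the same set, and all ratios and integrals are taken on that set.

**Assumption 2.** Under each $\theta_k$ the game has a unique Nash equilibrium $\xi_k$. The set $\mathcal P=\{(k,l):\xi_k\ne\xi_l\}$ of ordered pairs is nonempty.

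A *learning rule* chooses $x^{(t)}$ as a measurable function of all earlier costs $y^{(0)},\dots,y^{(t-1)}$ and an independent random seed. Let $\mathcal F_t$ be the $\sigma$-field they generate, and let $P_k$ be the law of the process under $\theta_k$. The *error exponents* of the rule are
$$
\mathcal E_k=\inf_{\epsilon>0}\ \liminf_{t\to\infty}\ -\frac1t\log P_k\big(\|x^{(t)}-\xi_k\|>\epsilon\big).
$$
The rule *achieves* $E\in(0,\infty)^M$ if $\mathcal E_k\ge E_k$ for all $k$. Let $E^*$ be the supremum of $\min_k\mathcal E_k$ over all rules.

We measure the information at $x$ by the logarithmic Hellinger transform. For $p\in\Delta$, define
$$
H_x(p)=-\log\int\prod_kF_k(y|x)^{p_k}\,dy,\qquad q(y|x,p)=e^{H_x(p)}\prod_kF_k(y|x)^{p_k}.
$$
The function $H_x$ is concave by Hölder's inequality, vanishes at the vertices, and takes values in $[0,\Lambda]$. It is jointly continuous in $(x,p)$ by generalized dominated convergence, with dominating function $\sum_kF_k$. The density $q$ satisfies $|\log(q/F_k)|\le2\Lambda$ and, for **every** $y$,
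$$
\sum_kp_k\log\frac{q(y|x,p)}{F_k(y|x)}=H_x(p).\tag{1}
$$
For $(k,l)\in\mathcal P$, put
$$
\psi_{kl}(\lambda)=H_{\xi_k}\big(\lambda\mathbf e_k+(1-\lambda)\mathbf e_l\big),\qquad C^*=\min_{(k,l)\in\mathcal P}\ \max_{0\le\lambda\le1}\psi_{kl}(\lambda).
$$
Thus $C^*$ is the smallest Chernoff information between a parameter and a rival, measured at the equilibrium of the former.

**Assumption 3.** The communication graph is undirected and connected. Its weight matrix $W=[w_{ij}]$ is doubly stochastic, and its off-diagonal entries are positive exactly on the edges.

We will use finite-time consensus [14] in the following form.

**Lemma 1.** Under Assumption 3, there are numbers $a_0,\dots,a_{N-1}$ with $\sum_ra_rW^r=\mathbf 1\mathbf 1^\top$.

*Proof.* By the Perron–Frobenius theorem, the characteristic polynomial of $W$ is $(s-1)\chi(s)$ with $\chi(1)\neq0$. Since $(W-I)\chi(W)=0$, each column of $\chi(W)$ is a multiple of $\mathbf 1$. Each column sums to $\chi(1)$, so $N\chi(W)/\chi(1)=\mathbf 1\mathbf 1^\top$. ∎

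Finally, we recall the *tempered rule* of [1]. Starting from uniform beliefs, it sets
$$
\mu_i^{(t+1)}(\theta)\propto\prod_j\Big[f_j(y_j^{(t)}|x^{(t)},\theta)^{\alpha_t}\mu_j^{(t)}(\theta)\Big]^{w_{ij}},\tag{2}
$$
$$
x_i^{(t+1)}=(1-\alpha_t)x_i^{(t)}+\alpha_t\mathrm{BR}_i\big(x_{-i}^{(t)},\mu_i^{(t+1)}\big),\tag{3}
$$
where $\mathrm{BR}_i(x_{-i},\mu)$ minimizes $\sum_\theta\mu(\theta)u_i(\cdot,x_{-i},\theta)$. We call a deterministic step-size sequence *admissible* if $0<\alpha_t<1$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

## 3 Algorithm Design

Fix a target $E\in(0,\infty)^M$ and put $B=2\Lambda+\max_kE_k$. For $(k,l)\in\mathcal P$, let
$$
g_{kl}(\lambda)=\psi_{kl}(\lambda)-\lambda E_k-(1-\lambda)E_l .
$$
The first condition on $E$ says that each equilibrium can test its own parameter against each rival.

**(C1)** For every $(k,l)\in\mathcal P$, there is $\lambda\in[0,1]$ with $g_{kl}(\lambda)\ge0$.

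Let $\lambda_{kl}$ be the **smallest** such $\lambda$. It lies in $(0,1)$ because $g_{kl}$ is negative at both endpoints. Put $p^{kl}=\lambda_{kl}\mathbf e_k+(1-\lambda_{kl})\mathbf e_l$ and
$$
S=\bigcap_{(k,l)\in\mathcal P}\{v\in\mathbb R^M:\ v_k\ge0\ \text{ or }\ p^{kl}\cdot v\ge0\},
$$
$$
\Pi=\{p\in\Delta:\ p\cdot v\ge0\text{ for all }v\in S\}.
$$
The set $S$ is a closed cone, in general not convex, and it is stable under adding nonnegative vectors. If $v\in S$ and $v_k<0$, then $v_l>0$ whenever $\xi_l\neq\xi_k$. Hence all negative coordinates of a point of $S$ correspond to the same equilibrium.

The second condition involves every profile.

**(C2)** For every $p\in\Pi$, we have $\max_{x\in\mathcal X}H_x(p)\ge p\cdot E$.

The set $\Pi$ is a possibly empty polytope. With $r_{kl}=\lambda_{kl}/(1-\lambda_{kl})$, the vector $d^k=-\mathbf e_k+\sum_{l:(k,l)\in\mathcal P}r_{kl}\mathbf e_l$ belongs to $S$. So every $p\in\Pi$ satisfies
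$$
p_k\le\sum_{l:(k,l)\in\mathcal P}r_{kl}\,p_l,\qquad k=1,\dots,M.\tag{4}
$$
If the equilibria are pairwise distinct, every point of $S$ is a nonnegative vector plus a nonnegative multiple of some $d^k$. In that case (4) describes $\Pi$ exactly.

---

**Algorithm 1** (Distributed learning with prescribed exponents)

**Input:** a target $E$ satisfying (C1) and (C2).

**Initialize:** every agent stores $v=0\in\mathbb R^M$.

For each stage $n=1,2,\dots$, put $b_n=\lceil\sqrt n\rceil$. All ties are broken lexicographically.

**Strategy update.**

1. Let $\pi$ be a nearest point of $S$ to $v$. Put $p=(\pi-v)/\|\pi-v\|_1$ if $v\notin S$, and $p=\mathbf 1/M$ otherwise.
2. If $\pi_k<0$ for some $k$, put $x=\xi_k$. Otherwise let $x$ maximize $H_x(p)$ over $\mathcal X$.
3. Play $x$ for $b_n+N-1$ rounds.

**Evidence update.**

4. Over the first $b_n$ rounds, agent $i$ accumulates the vector $\zeta_i^0=\big(\sum_t\log f_i(y_i^{(t)}|x,\theta_k)\big)_k$.
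5. In the other $N-1$ rounds, it computes $\zeta_i^{r+1}=\sum_jw_{ij}\zeta_j^r$. It then puts $Z=\sum_ra_r\zeta_i^r$ and
$$
v\leftarrow v+\big(p\cdot Z+b_nH_x(p)\big)\mathbf 1-Z-b_nE .
$$

---

In step 1 we have $\pi\ge v$, since otherwise raising a coordinate of $\pi$ would give a nearer point of $S$. Hence $p\in\Delta$. By Lemma 1, every agent obtains $Z=\sum_j\zeta_j^0$, so all agents hold the same $v$.

**Remark 1.** The differences $v_l-v_k$ are the Bayesian log-odds of the recorded data, up to a deterministic shift. The algorithm thus stores a belief and one additional number. Costs stay private. Unlike in [1], each agent must know the equilibria $\xi_k$ and the function $H$, and the agents do not always best respond. Theorem 4 shows that the latter is unavoidable.

## 4 Main Results

We first bound the exponent of the tempered rule. We then prove a converse for all rules, show that Algorithm 1 meets it, and give the example.

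### 4.1 Error Exponent of the Tempered Rule

This part uses one further assumption.

**Assumption 4.** We have $M=2$, and the distributions $F_1(\cdot|x)$ and $F_2(\cdot|x)$ differ for every $x$. The powers $W^t$ converge to $\mathbf 1\mathbf 1^\top/N$. Each $u_i$ is continuous in $x$ and strictly convex in $x_i$. For every belief $\mu$, the map $x\mapsto(\mathrm{BR}_i(x_{-i},\mu))_i$ is a contraction in some norm, with fixed point $x^*(\mu)$.

Apart from $M=2$ and the contraction property, these conditions are also used in [1]. By symmetry we take $\theta_1$ to be true. For real $\lambda$, define
$$
c_x(\lambda)=-\log\int F_1^{1-\lambda}F_2^{\lambda}\,dy,\qquad m_x=-c_x',\qquad I_x(\lambda)=c_x(\lambda)+\lambda m_x(\lambda).
$$
Let $z=\log(F_2/F_1)$, so that $|z|\le\Lambda$. To *tilt* a round by $\lambda$ means to draw its costs from the density $F_1e^{\lambda z+c_x(\lambda)}$. Under this density, $z$ has mean $m_x(\lambda)$ and variance $m_x'(\lambda)>0$.

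Thus $c_x$ is strictly concave, $c_x(0)=c_x(1)=0$, and $|c_x(\lambda)|\le\Lambda|\lambda|$. As for $H$, the functions $c_x,m_x,m_x'$ are jointly continuous in $(x,\lambda)$.

Write $c,m,I$ for these functions at the **false** equilibrium $x=\xi_2$. Let $C(x)=\max_\lambda c_x(\lambda)$ and, for $\frac12\le\gamma<1$, put
$$
J_\gamma=\max_{a\ge0}\int_0^1c(au^{-\gamma})\,du,\qquad J=J_{1/2},
$$
$$
\underline C=\max_{0\le\lambda\le1}\min_{x\in\mathcal X}c_x(\lambda),\qquad\overline C=\min_\mu C(x^*(\mu)).
$$
The integral vanishes with positive derivative at $a=0$ and is negative for $a\ge1$. Its maximizer therefore lies in $(0,1)$. Strict concavity gives $0<J<C(\xi_2)$.

Let $z_t$ be the value of $z$ in round $t$, and put $s_t=\sum_{\tau<t}\alpha_\tau$ and $\ell_t=\sum_{\tau<t}\alpha_\tau z_\tau$. The next lemma shows that $\ell_t$ controls the play.

**Lemma 2.** Let Assumptions 1–4 hold, with admissible step sizes. For every $\epsilon>0$ and all sufficiently large constants $K$, the following hold on every sample path of the tempered rule.

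(a) Let $s_{t_2}-s_{t_1}\ge K$. If $\ell_t\ge K$ for $t_1<t\le t_2$, then $\|x^{(t_2)}-\xi_2\|\le\epsilon$. If $\ell_t\le-K$ for $t_1<t\le t_2$, then $\|x^{(t_2)}-\xi_1\|\le\epsilon$.

(b) If $\ell_t\to N\log(\mu(\theta_2)/\mu(\theta_1))$ for a belief $\mu$ with full support, then $x^{(t)}\to x^*(\mu)$.

*Proof.* Iterating (2), as in [1, Lemma 3], gives
$$
\Big|\log\frac{\mu_i^{(t)}(\theta_2)}{\mu_i^{(t)}(\theta_1)}-\frac{\ell_t}N\Big|\le L\sum_{\tau<t}\alpha_\tau\sum_j\Big|W^{t-\tau}(i,j)-\frac1N\Big|.
$$
The right side is deterministic. It tends to zero because $W^t$ converges geometrically and $\alpha_t\to0$.

Fix a belief $\mu$ with contraction factor $\kappa$, and let $d_t$ be the distance from $x^{(t)}$ to $x^*(\mu)$ in the corresponding norm. Best responses are uniformly continuous by Berge's theorem. So for any $\omega>0$, whenever all $\mu_i^{(t+1)}$ are close enough to $\mu$, (3) gives
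$$
d_{t+1}-\omega\le\big(1-(1-\kappa)\alpha_t\big)(d_t-\omega).
$$
Iterating this inequality proves (b). Applied to the two point beliefs, it proves (a). ∎

**Theorem 1.** Let Assumptions 1–4 hold, and run the tempered rule from any initial profile.

(a) Every admissible step-size sequence gives $\mathcal E_1\le\min\{J,\overline C\}$.

(b) For $\frac12<\gamma<1$, the sequence $\alpha_t=(t+2)^{-\gamma}$ gives $\mathcal E_1\ge\min\{J_\gamma,\underline C\}$.

In particular, if $J\le\underline C$, then the supremum of $\mathcal E_1$ over all admissible step sizes is exactly $J$.

*Proof.* If $Q$ tilts round $t$ by an $\mathcal F_t$-measurable $\lambda_t$, then
$$
R_T:=\log\frac{dQ}{dP_1}\Big|_{\mathcal F_T}=\sum_{t<T}\big(\lambda_tz_t+c_{x^{(t)}}(\lambda_t)\big).\tag{5}
$$
For bounded tilts, $R_T-\sum_{t<T}I_{x^{(t)}}(\lambda_t)$ is a $Q$-martingale with bounded increments.

**Step 1: $\mathcal E_1\le J$.** We mislead the agents early, when observations carry the most weight.

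*Choice of tilts.* The maximizer $a_*$ defining $J$ satisfies $\int_0^1m(a_*/\sqrt u)\,u^{-1/2}du=0$. Hence $\int_0^1I(a_*/\sqrt u)\,du=J$. Fix $\eta>0$. Since $m$ is strictly increasing, dominated convergence lets us choose $a\in(a_*,1)$ and $A\ge1$ such that $\lambda(u)=\min\{A,a/\sqrt u\}$ satisfies
$$
2\delta:=\int_0^1m(\lambda(u))\,d\sqrt u>0,\qquad\int_0^1I(\lambda(u))\,du<J+\eta .
$$
Put $u_0=(a/A)^2$. Choose $0<\epsilon<\|\xi_1-\xi_2\|/2$ so that $m_x\ge m-\delta$ and $I_x\le I+\eta$ on $[0,A]$ whenever $\|x-\xi_2\|\le\epsilon$. Take $K$ from Lemma 2.

*Choice of horizons.* By Cauchy–Schwarz, $s_t\le s_n+\sqrt t\,(\sum_{\tau\ge n}\alpha_\tau^2)^{1/2}$ for every $n$, so $s_t/\sqrt t\to0$. This positive sequence attains its running minimum infinitely often. Hence infinitely many $T$ satisfy
$$
s_t\ge s_T\sqrt{t/T}\qquad\text{for all }t\le T.\tag{6}
$$
Take such a $T$ large, and let $Q$ tilt each round $t<T$ by $\lambda_t=\lambda(t/T)$.

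Put $\nu_t=m(\lambda_t)$, which is non-increasing. Summation by parts and (6) give
$$
\begin{aligned}
\sum_{t<T}\alpha_t\nu_t&=s_T\nu_{T-1}+\sum_{0<t<T}s_t(\nu_{t-1}-\nu_t)\\
&\ge s_T\sum_{t<T}\nu_t\Big(\sqrt{\tfrac{t+1}T}-\sqrt{\tfrac tT}\Big)=s_T(2\delta+o(1)).
\end{aligned}
$$
Let $D_t=\sum_{\tau<t}\alpha_\tau(\nu_\tau-\delta)$. Its increments change sign at most once, from positive to negative. Since $m(A)\ge2\delta$, we have $D_{\lfloor u_0T\rfloor}\ge\delta s_{\lfloor u_0T\rfloor}$. We have also just shown $D_T\ge s_T(\delta+o(1))$. Therefore, along the horizons (6),
$$
\min_{\lfloor u_0T\rfloor\le t\le T}D_t\to\infty.\tag{7}
$$

*Play stays near $\xi_2$.* Let $K_0=2\Lambda(\sum_t\alpha_t^2)^{1/2}$. By Doob's inequality, the event
$$
G=\Big\{\max_{t\le T}\Big|\ell_t-\sum_{\tau<t}\alpha_\tau m_{x^{(\tau)}}(\lambda_\tau)\Big|\le K_0\Big\}
$$
has $Q(G)\ge3/4$. Put $\underline m=\min_xm_x(1)>0$. Fix $t_1<t_2$, independently of $T$, with $\underline m s_{t_1}\ge K+K_0$ and $s_{t_2}-s_{t_1}\ge K$.

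On $G$ we have $\ell_t\ge\underline m s_t-K_0\ge K$ for $t_1\le t\le u_0T$. Now let $u_0T<t\le T$, and suppose $\ell_\tau\ge K$ for $t_1\le\tau<t$. Lemma 2 gives $\|x^{(\tau)}-\xi_2\|\le\epsilon$ for $t_2\le\tau<t$. Hence, by (7),
$$
\ell_t\ge D_t-2\Lambda s_{t_2}-K_0\ge K .
$$
By induction, on $G$ we have $\|x^{(t)}-\xi_2\|\le\epsilon$ for all $t_2\le t\le T$.

It follows that $\sum_{t<T}I_{x^{(t)}}(\lambda_t)\le(J+2\eta)T$ on $G$ for large $T$. By Chebyshev's inequality, $R_T\le(J+3\eta)T$ on a subset of $G$ with $Q$-probability at least $1/2$. Thus, for infinitely many $T$,
$$
P_1\big(\|x^{(T)}-\xi_1\|>\epsilon\big)\ge\tfrac12e^{-(J+3\eta)T}.
$$
Let $\eta\to0$.

**Step 2: $\mathcal E_1\le\overline C$.** Here we keep the agents undecided. Let $\mu$ have full support with $x^*(\mu)\ne\xi_1$, and put $\bar\ell=N\log(\mu(\theta_2)/\mu(\theta_1))$. Let $\lambda^*(x)\in(0,1)$ be the zero of $m_x$, which is continuous in $x$. Tilt round $t$ by
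$$
\lambda_t=\lambda^*(x^{(t)})-\tanh(\ell_t-\bar\ell).
$$
There is $\sigma>0$ with $m_x'\ge\sigma$ on $\mathcal X\times[-1,2]$. Writing $Y_t=\ell_t-\bar\ell$, we get
$$
\mathbb E_Q[Y_{t+1}^2\mid\mathcal F_t]\le Y_t^2-2\sigma\alpha_tY_t\tanh Y_t+\Lambda^2\alpha_t^2 .
$$
By the supermartingale convergence theorem, $Y_t^2$ converges and $\sum\alpha_tY_t\tanh Y_t<\infty$, $Q$-almost surely. So $Y_t\to0$, and $x^{(t)}\to x^*(\mu)$ by Lemma 2.

The martingale law of large numbers then gives $R_T/T\to C(x^*(\mu))$, $Q$-almost surely. Changing measure as in Step 1 yields $\mathcal E_1\le C(x^*(\mu))$. The curve $x^*(\cdot)$ is continuous and joins $\xi_1$ to $\xi_2\neq\xi_1$, so the profiles just treated are dense in it. This proves (a).

**Step 3: the lower bound.** Let $\alpha_t=(t+2)^{-\gamma}$ and $\rho=\min\{J_\gamma,\underline C\}$. Let $a$ attain $J_\gamma$, let $\lambda^\circ\in[0,1]$ attain $\underline C$, and put $\bar\lambda=a/(1-\gamma)$.

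Fix $\epsilon>0$ and $\delta\in(0,\frac12)$. Decreasing $\epsilon$ only enlarges the error event, so we may assume that $c_x\ge c-\delta$ on $[0,\bar\lambda/\delta]$ whenever $\|x-\xi_2\|\le\epsilon$. Take $K>0$ from Lemma 2. If $t$ is large and $\|x^{(t)}-\xi_1\|>\epsilon$, then $\ell_T>-K$ for some $T\in(t-\lceil K/\alpha_t\rceil,t]$. Since $1/\alpha_t=o(t)$, it suffices to prove
$$
P_1(\ell_T>-K)\le\exp\big(-(\rho-C_1\delta^{1-\gamma})T+o(T)\big),\tag{8}
$$
with $C_1$ depending only on $\Lambda$ and $\gamma$.

An *excursion* is a maximal integer interval $[t_0,t_1]\subset[0,T]$ on which $\ell_t\ge K$. It is *long* if $t_1-t_0\ge\delta T$. There are at most $1/\delta$ long excursions, so their endpoints have polynomially many configurations. Fix one configuration. We define deterministic tilts for it and bound $R_T$ from below on the event that it occurs and $\ell_T>-K$.

*Long excursions.* Put $n=t_1-t_0$. For $t_0\le t<t_1$, set $\lambda_t=b\alpha_t$, with $b$ chosen so that these tilts have average $\bar\lambda$. Then $b\le\bar\lambda/\alpha_T$. Since $\ell_{t_0}\le K+\Lambda$,
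$$
\sum\lambda_tz_t=b(\ell_{t_1}-\ell_{t_0})\ge-b\Lambda=-o(T).
$$

For $0\le j<n$, let $\tilde\lambda_j$ be the average of $au^{-\gamma}$ over $[j/n,(j+1)/n]$. The ratio $\tilde\lambda_j/\lambda_{t_0+j}$ is proportional to $\int_0^1\big(\frac{t_0+j+2}{j+u}\big)^\gamma du$, so it decreases in $j$. Hence the differences $\tilde\lambda_j-\lambda_{t_0+j}$, which sum to zero, are first nonnegative and then nonpositive. As $c'(\lambda_{t_0+j})$ increases in $j$, concavity gives
$$
\sum_j\big(c(\tilde\lambda_j)-c(\lambda_{t_0+j})\big)\le\sum_jc'(\lambda_{t_0+j})(\tilde\lambda_j-\lambda_{t_0+j})\le0 .
$$
By Jensen's inequality, $\sum c(\lambda_t)\ge\sum_jc(\tilde\lambda_j)\ge nJ_\gamma$.

The same sign pattern shows that, for large $T$, the first $\lceil\delta n\rceil$ tilts sum to at most $n\bar\lambda(2\delta)^{1-\gamma}$. In those rounds we use $|c_x(\lambda)-c(\lambda)|\le2\Lambda\lambda$. The later tilts are at most $\bar\lambda/\delta$, by monotonicity. In the later rounds, Lemma 2 gives $\|x^{(t)}-\xi_2\|\le\epsilon$, because $\delta^2T\alpha_T\to\infty$. Thus
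$$
\sum_{t_0\le t<t_1}c_{x^{(t)}}(\lambda_t)\ge n\big(J_\gamma-\delta-2\Lambda\bar\lambda(2\delta)^{1-\gamma}\big).
$$

*Remaining rounds.* Set $\lambda_t=\lambda^\circ$, so that $c_{x^{(t)}}(\lambda_t)\ge\underline C$. These rounds form at most $1+1/\delta$ intervals $t'\le t<t''$. Each has $\ell_{t'}\le K+\Lambda$ and $\ell_{t''}\ge-K$. Its interior meets only short excursions, so there $\ell_t\le h:=K+\Lambda+\Lambda s_{\lceil\delta T\rceil}$. Summation by parts gives
$$
\sum_{t'\le t<t''}z_t=\frac{\ell_{t''}}{\alpha_{t''-1}}-\frac{\ell_{t'}}{\alpha_{t'}}-\sum_{t'<t<t''}\ell_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big).
$$
Summing over all these intervals, we obtain
$$
\sum\lambda^\circ z_t\ge-\frac h{\alpha_T}-o(T)\ge-\frac{\Lambda\delta^{1-\gamma}}{1-\gamma}T-o(T).
$$

Altogether, $R_T\ge(\rho-C_1\delta^{1-\gamma})T-o(T)$ on the event considered, uniformly over configurations. Since $e^{R_T}$ has mean one under $P_1$, Markov's inequality and a union bound give (8). Letting $\delta\to0$ proves (b).

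Finally, $\liminf_{\gamma\downarrow1/2}J_\gamma\ge J$ by dominated convergence at $a=a_*$. This gives the last assertion. ∎

The almost sure rate in [1] is determined at the true equilibrium, whereas $J$ is determined at the false one. The square root in $J$ comes from square-summability, through (6). The next lemma quantifies its cost.

**Lemma 3.** Under Assumptions 1–4, if $\Lambda<1$, then $J\le2e^8\,C(\xi_2)/\log(1/\Lambda)$.

*Proof.* Let $V=-c''(0)$. For $0\le\lambda\le1/\Lambda$, tilting changes the density by a factor in $[e^{-2},e^2]$, so $e^{-2}V\le-c''(\lambda)\le e^2V$. With $c(0)=c(1)=0$, this gives $C(\xi_2)\ge e^{-2}V/8$ and $c'(0)\le e^2V/2$. Hence, for $\lambda\ge0$,
$$
c(\lambda)\le\tfrac12e^2V\lambda-\tfrac12e^{-2}V\lambda^2\,\mathbb 1\{\lambda\le1/\Lambda\}.
$$
For $a\le1$, we have $a/\sqrt u\le1/\Lambda$ whenever $u\ge\Lambda^2$. Therefore
$$
\int_0^1c(a/\sqrt u)\,du\le e^2Va-e^{-2}Va^2\log\frac1\Lambda\le\frac{e^6V}{4\log(1/\Lambda)}.
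$$
Now use $V\le8e^2C(\xi_2)$. ∎

**Remark 2.** The condition $J\le\underline C$ holds strictly when $c_x$ does not depend on $x$. Concavity also gives $\underline C\ge\frac12\min_xC(x)$. By Lemma 3, the condition therefore holds whenever $\log(1/\Lambda)\ge4e^8C(\xi_2)/\min_xC(x)$, whatever the dependence on $x$. When $\underline C<\min\{J,\overline C\}$, the two bounds in Theorem 1 differ, and we do not determine the supremum.

### 4.2 A Converse for All Learning Rules

We return to general $M$ and arbitrary rules. Given $\mathcal F_t$-measurable vectors $p^{(t)}\in\Delta$, let $Q$ be the law of the process when $y^{(t)}$ is drawn from $q(\cdot|x^{(t)},p^{(t)})$. Put
$$
v_k^{(t)}=\log\frac{dQ}{dP_k}\Big|_{\mathcal F_t}-E_kt .
$$
Then $v^{(0)}=0$, and each coordinate changes by at most $B$ per round. By (1),
$$
p^{(t)}\cdot\big(v^{(t+1)}-v^{(t)}\big)=H_{x^{(t)}}(p^{(t)})-p^{(t)}\cdot E.\tag{9}
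$$

**Lemma 4.** Let Assumptions 1 and 2 hold, and let the rule achieve $E$. For all $\eta,\epsilon>0$ there is $T_0$, independent of $(p^{(t)})$, such that with positive $Q$-probability the following holds for all $k$ and all $t\ge T_0$:
$$
v_k^{(t)}\le-\eta t\quad\Longrightarrow\quad\|x^{(t)}-\xi_k\|\le\epsilon.\tag{10}
$$

*Proof.* The $Q$-probability that (10) fails at $(k,t)$ is at most $e^{(E_k-\eta)t}P_k(\|x^{(t)}-\xi_k\|>\epsilon)$. For large $t$, this is at most $e^{-\eta t/2}$. Sum over $k$ and $t\ge T_0$. ∎

Thus a sufficiently negative coordinate forces the rule to play near one equilibrium, however little it learns there.

**Theorem 2.** Let Assumptions 1 and 2 hold. If a learning rule achieves $E\in(0,\infty)^M$, then (C1) and (C2) hold. Suppose in addition that $\operatorname{dist}(x^{(t)},\mathcal Y)\le\epsilon_t$ for a compact set $\mathcal Y\subset\mathcal X$ and a deterministic sequence $\epsilon_t\to0$. Then (C2) holds with the maximum taken over $\mathcal Y$.

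*Proof.* We treat a general $\mathcal Y$, since $\mathcal Y=\mathcal X$ gives the first assertion. Suppose that one of the conditions fails. We construct $(p^{(t)})$ for which the event in Lemma 4 is impossible.

**Step 1: forcing an equilibrium.** We find $\delta>0$ and numbers $\bar\lambda_{kl}$ with the following property. For each large $T$, a constant choice of $p^{(t)}$ for $t<T$ yields an $\mathcal F_T$-measurable pair $(k,l)\in\mathcal P$ with
$$
v_k^{(T)}\le-\delta T,\qquad\bar\lambda_{kl}v_k^{(T)}+(1-\bar\lambda_{kl})v_l^{(T)}\le-\delta T,\qquad g_{kl}<0\text{ on }[0,\bar\lambda_{kl}].\tag{11}
$$

If (C1) fails for $(k,l)$, take $p^{(t)}=\mathbf e_k$, $\bar\lambda_{kl}=1$ and $\delta=E_k$. Then $v_k^{(T)}=-E_kT$, and (11) holds.

Otherwise there is $p\in\Pi$ with $\max_{x\in\mathcal Y}H_x(p)-p\cdot E=-3\delta<0$. Take $p^{(t)}=p$. By (9) and continuity, $p\cdot v^{(T)}<-2\delta T$ for all $T$ beyond a deterministic threshold. By the definition of $\Pi$, the vector $v^{(T)}+2\delta T\mathbf 1$ is not in $S$. So some $(k,l)\in\mathcal P$ has
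$$
v_k^{(T)}<-2\delta T,\qquad p^{kl}\cdot v^{(T)}<-2\delta T.
$$
Put $\bar\lambda_{kl}=\max\{0,\lambda_{kl}-\delta/(2B)\}$. Then (11) follows from $|v_k^{(T)}-v_l^{(T)}|\le2BT$ and the minimality of $\lambda_{kl}$.

**Step 2: moving the data to the rival.** By compactness, choose $\eta\in(0,\delta/2]$ and $\epsilon>0$ such that, for every pair that can occur in (11), we have $2\epsilon<\|\xi_k-\xi_l\|$ and
$$
H_x\big(\lambda\mathbf e_k+(1-\lambda)\mathbf e_l\big)-\lambda E_k-(1-\lambda)E_l\le-3\eta\tag{12}
$$
whenever $\|x-\xi_k\|\le\epsilon$ and $0\le\lambda\le\bar\lambda_{kl}$.

Fix $T\ge\max\{T_0,1+B/\eta\}$ large enough for Step 1. For $t\ge T$, put $p^{(t)}=\lambda_t\mathbf e_k+(1-\lambda_t)\mathbf e_l$, where
$$
\lambda_T=\bar\lambda_{kl},\qquad\lambda_{t+1}=\max\Big\{0,\ \lambda_t-\frac\eta{2B(t+1)}\Big\}.
$$
Write $U_t=p^{(t)}\cdot v^{(t)}$. On the event of Lemma 4, we claim that
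$$
U_t\le-2\eta t\quad\text{and}\quad v_k^{(t)}\le-2\eta t\qquad\text{for all }t\ge T.\tag{13}
$$
At $t=T$ this follows from (11). Suppose it holds at $t$. By (10), $x^{(t)}$ is within $\epsilon$ of $\xi_k$. Then (9) and (12) give
$$
U_{t+1}\le U_t-3\eta+2B(t+1)(\lambda_t-\lambda_{t+1})\le-2\eta(t+1).
$$
Also $v_k^{(t+1)}\le-2\eta t+B\le-\eta(t+1)$. So $x^{(t+1)}$ is within $\epsilon$ of $\xi_k$, and hence not within $\epsilon$ of $\xi_l$. Applying (10) to $l$ gives
$$
v_l^{(t+1)}>-\eta(t+1)>U_{t+1}.
$$
Since $U_{t+1}$ is a convex combination of $v_k^{(t+1)}$ and $v_l^{(t+1)}$, we conclude that $\lambda_{t+1}>0$ and $v_k^{(t+1)}\le U_{t+1}$. This proves (13).

The argument also shows that $\lambda_t>0$ for all $t>T$. This contradicts the definition of $\lambda_t$, because the harmonic series diverges. ∎

### 4.3 Convergence at the Optimal Exponents

We first check that Algorithm 1 never moves $v$ against the direction of its projection.

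**Lemma 5.** Let (C1) and (C2) hold. Whenever $v\notin S$, the pair $(x,p)$ chosen by Algorithm 1 satisfies $H_x(p)\ge p\cdot E$.

*Proof.* Since $\pi$ is a nearest point, $p\cdot u\ge0$ for every direction $u$ such that $\pi+\tau u\in S$ for all small $\tau>0$.

If $\pi\ge0$, every $u\in S$ is such a direction. So $p\in\Pi$, and (C2) applies.

Otherwise $x$ is an equilibrium. Put $\mathcal K=\{k:\xi_k=x\}$ and
$$
\mathcal U=\{u:\ p^{kl}\cdot u\ge0\text{ for all }k\in\mathcal K,\ l\notin\mathcal K\}.
$$
The coordinates of $\pi$ outside $\mathcal K$ are positive. Together with $\pi\in S$, this gives $\pi\in\mathcal U$. For $u\in\mathcal U$ and small $\tau>0$, the point $\pi+\tau u$ lies in $\mathcal U$ and is positive outside $\mathcal K$, so it lies in $S$.

Hence $p\cdot u\ge0$ on $\mathcal U$. By Farkas' lemma, $p$ is a nonnegative combination of the vectors $p^{kl}$ defining $\mathcal U$. The combination is convex because all these vectors lie in $\Delta$. Each of them satisfies $H_x(p^{kl})\ge p^{kl}\cdot E$, and $H_x$ is concave. ∎

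**Theorem 3.** Let Assumptions 1–3 hold, and let $E\in(0,\infty)^M$ satisfy (C1) and (C2). There is $C_0$, depending only on $B$, $M$ and $N$, such that Algorithm 1 satisfies
$$
P_k\big(x^{(t)}\ne\xi_k\big)\le\exp\big(-E_kt+C_0(t+1)^{2/3}\big)\qquad\text{for all }k,t.
$$
Consequently, a vector of positive exponents is achievable if and only if (C1) and (C2) hold.

*Proof.* Let $v^n$ be the stored vector after stage $n$, and put $\tau_n=b_1+\dots+b_n$. The update of $v$ says that $v_k^n+E_k\tau_n$ is the sum of $\log(q/F_k)$ over the $\tau_n$ recorded rounds. Hence $\exp(v_k^n+E_k\tau_n)$ has mean one under $P_k$.

Let $d=v^n-v^{n-1}$. Then $\|d\|^2\le MB^2b_n^2$, and $p\cdot d=b_n(H_x(p)-p\cdot E)$. So $(\pi-v^{n-1})\cdot d\ge0$, by Lemma 5 if $v^{n-1}\notin S$ and trivially otherwise. As in Blackwell's argument [13],
$$
\operatorname{dist}(v^n,S)^2\le\|v^{n-1}+d-\pi\|^2\le\operatorname{dist}(v^{n-1},S)^2+MB^2b_n^2 .
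$$
Since $\sum_{j\le n}b_j^2\le4n^2$, we get $\operatorname{dist}(v^n,S)\le2B\sqrt M\,n$ on every sample path.

Let round $t$ belong to stage $n+1$. If $x^{(t)}\ne\xi_k$, the projection of $v^n$ has $\pi_k\ge0$, so $v_k^n\ge-2B\sqrt M\,n$. Markov's inequality gives
$$
P_k\big(x^{(t)}\ne\xi_k\big)\le\exp\big(-E_k\tau_n+2B\sqrt M\,n\big).
$$
The stated bound follows from $\frac23n^{3/2}\le\tau_n\le t\le\tau_n+N(n+1)$. Theorem 2 gives the converse. ∎

Theorems 2 and 3 need neither identifiability at every profile nor convergence of best-response dynamics. They also let us compare the tempered rule with the optimum.

**Corollary 1.** Under Assumptions 1–3, we have $C^*/M\le E^*\le C^*$. If Assumption 4 also holds and $\Lambda<1$, then the tempered rule with any admissible step sizes satisfies
$$
\min\{\mathcal E_1,\mathcal E_2\}\le\frac{4e^8}{\log(1/\Lambda)}\,E^*.
$$

*Proof.* The bound $E^*\le C^*$ follows from (C1). Let $E=\rho\mathbf 1$ with $0<\rho<C^*/M$. If $\lambda$ maximizes $\psi_{kl}$, concavity gives $\psi_{kl}(\lambda/M)>\rho$. Hence $\lambda_{kl}<1/M$ and $r_{kl}<1/(M-1)$. Then (4) fails at the largest coordinate of any $p\in\Delta$. So $\Pi$ is empty and $E$ is achievable.

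For the last assertion, apply Theorem 1 and Lemma 3 to both parameters, and use $\min\{C(\xi_1),C(\xi_2)\}=C^*\le2E^*$. ∎

### 4.4 The Role of Dominated Strategies

Algorithm 1 is off equilibrium only with exponentially small probability. We now show that the profiles it uses on this rare event can change the exponent by a factor of order $M$. The signal structure comes from Berlekamp's feedback problem [10]; see also the three-sensor example in [9].

Let $N=2$ and $\mathcal X_1=\mathcal X_2=[0,1]^M$, with $w_{12}=w_{21}=1/4$. Under $\theta_k$, the costs are
$$
y_1=\tfrac14\|x_1\|^2-\beta_1+\omega_1,\qquad y_2=\|x_2-x_1\|^2+\beta_2+\omega_2 .
$$
Here $\beta_1$ is Bernoulli with mean $\frac14+\frac12x_{1,k}$, and $\beta_2$ is Bernoulli with mean $\frac12+k\sigma$. The noises $\omega_i$ have mean zero and a continuous density supported in $[-\frac13,\frac13]$. All four variables are independent. We take $\sigma>0$ so small that the log-likelihood ratios of $\beta_2$ are at most $1/(4M)$.

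The mean cost of agent 1 is $\frac14\|x_1-\mathbf e_k\|^2-\frac12$. Its best response to a belief $\mu$ is therefore $\mu$ itself, and $\xi_k=(\mathbf e_k,\mathbf e_k)$. Every $x_1\notin\Delta$ is strictly dominated, under every parameter, by its projection onto $\Delta$.

The likelihoods are continuous with bounded ratios, and agent 2 distinguishes all parameters at every profile. The costs are strictly convex in each agent's own strategy. The best-response map $(x_1,x_2)\mapsto(\mu,x_1)$ is a contraction in the norm $2\|x_1\|+\|x_2\|$. So the game satisfies all assumptions of [1].

**Theorem 4.** In this game, for every $M\ge2$, the vector $\frac18\mathbf 1$ is achievable. In contrast, $\min_k\mathcal E_k\le1/M$ for every rule in which agent 1 avoids strictly dominated strategies. The same upper bound holds for every rule that uses the update (3) with arbitrary beliefs and deterministic step sizes $\alpha_t\in(0,1]$ satisfying $\sum\alpha_t=\infty$.

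*Proof.* Given $x$, the cost $y_i$ reveals $\beta_i$ and nothing else about the parameter. Hence $H^1_{x_1}\le H_x\le H^1_{x_1}+1/(4M)$, where
$$
e^{-H^1_w(p)}=\prod_k\big(\tfrac14+\tfrac12w_k\big)^{p_k}+\prod_k\big(\tfrac34-\tfrac12w_k\big)^{p_k}.\tag{14}
$$
If $w$ is the indicator vector of a set $A$, then $H_w^1(p)=\phi(p(A))$, with
$$
\phi(\lambda)=\log\frac4{3^\lambda+3^{1-\lambda}}.
$$
The function $\phi$ is concave and symmetric about $1/2$. It satisfies $\phi(1/3)>1/8$ and $\phi(\lambda)\le\phi'(0)\lambda\le0.55\lambda$.

Let $E=\frac18\mathbf 1$. Since $\psi_{kl}\ge\phi$, condition (C1) holds with $\lambda_{kl}\le1/3$. By (4), every $p\in\Pi$ has all coordinates at most $1/3$. So some set $A$ has $p(A)\in[\frac13,\frac23]$. Taking $x_1$ to be its indicator vector gives $H_x(p)\ge\phi(1/3)>1/8$. Thus (C2) holds, and Theorem 3 applies.

Now let $E=\mathbf 1/M$ and $\mathcal Y=\Delta\times\mathcal X_2$. Both classes of rules in the statement approach $\mathcal Y$ as required in Theorem 2. For the first class this is immediate. For the second, (3) gives
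$$
\operatorname{dist}(x_1^{(t)},\Delta)\le\sqrt M\prod_{\tau<t}(1-\alpha_\tau)\to0.
$$

Suppose such a rule achieves $E$. Then (C1) holds. For $\lambda\le1/M$ we have $\psi_{kl}(\lambda)\le0.8/M$, so $\lambda_{kl}>1/M$. The uniform vector $\bar p$ therefore satisfies (4) and belongs to $\Pi$.

The right side of (14) is concave in $w$, so its minimum over $\Delta$ is attained at a vertex. Therefore
$$
\max_{x\in\mathcal Y}H_x(\bar p)\le\phi(1/M)+\frac1{4M}<\frac1M=\bar p\cdot E,
$$
which contradicts Theorem 2. ∎

**Remark 3.** If $\mathcal X_1$ is replaced by $\Delta$, then $C^*\ge\phi(1/2)>1/8$ while $E^*\le1/M$. So the factor $M$ in Corollary 1 has the right order. The two versions of the game have the same equilibria for every belief, and the same likelihoods at all of them. No formula involving only these data can therefore give $E^*$.

## 5 Conclusion

We studied the probability that learning agents are away from the Nash equilibrium. For two everywhere distinguishable parameters and contractive best responses, square-summable tempering limits the exponent to a constant set by the false equilibrium. This limit is sharp when $J\le\underline C$.

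For any finite parameter set with unique equilibria, independent noise and bounded likelihood ratios, conditions (C1) and (C2) describe all achievable positive exponents. A distributed algorithm attains them, and doing so can require strictly dominated strategies. We have not determined the exact exponent of the tempered rule for more than two parameters, or when the bounds of Theorem 1 differ.
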